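# A short proof of uniqueness for the decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block term decomposition writes a tensor as a sum of terms of low multilinear rank. Domanov, Vervliet, Evert, and De Lathauwer gave deterministic and generic conditions under which a decomposition into multilinear rank-$(M_r,N_r,\cdot)$ terms is unique and can be computed by eigenvalue decomposition. We derive their theorems, with unchanged hypotheses and conclusions, from two short lemmas. Deterministic uniqueness comes from the eigenspaces of one matrix. The generic result rests on a single construction that serves for all block shapes and is verified by one identity. The same construction settles the symmetric and Hermitian variants.

**Key words.** tensors, block term decomposition, joint block diagonalization, generic uniqueness

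**AMS subject classifications.** 15A23, 15A69

## 1. Introduction

A tensor decomposition can reveal the components of a data set only if the data determine its terms. For the block term decomposition [5], whose terms need not have rank one, Domanov, Vervliet, Evert, and De Lathauwer [7] established this for rectangular blocks of unequal sizes. Their main result has two parts. The decomposition is unique and computable when a certain linear system has only its obvious solutions [7, Theorem 2.1], and this happens generically when the tensor is large enough [7, Theorem 2.3].

This note gives a simpler proof of both parts and of the constrained version [7, Theorem 2.8]. We use only elementary linear algebra and the fact that the zero set of a nonzero polynomial has measure zero.

### 1.1. Terminology and problem statement

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\operatorname{col}$ for column space, and $^*$, $^{\mathrm T}$, $^{\mathrm H}$ for conjugate, transpose, and conjugate transpose. A tensor $\mathcal T\in\mathbb F^{I\times J\times K}$ has frontal slices $\mathbf T_1,\dots,\mathbf T_K$ and unfoldings

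$$\mathbf T_{(1)}=[\mathbf T_1\ \dots\ \mathbf T_K],\qquad \mathbf T_{(2)}=[\mathbf T_1^{\mathrm T}\ \dots\ \mathbf T_K^{\mathrm T}].$$

Equations containing the index $k$ are understood to hold for $k=1,\dots,K$.

Fix positive integers $M_r,N_r$ for $r=1,\dots,R$, and put $M=\sum M_r$ and $N=\sum N_r$. A *multilinear (ML) rank-$(M_r,N_r,\cdot)$ decomposition* of $\mathcal T$ is a representation

$$\mathbf T_k=\sum_{r=1}^R\mathbf A_r\mathbf D_{r,k}\mathbf B_r^{\mathrm T}=\mathbf A\mathbf D_k\mathbf B^{\mathrm T},\qquad \mathbf D_{r,k}\in\mathbb F^{M_r\times N_r},\tag{1.1}$$

where $\mathbf A=[\mathbf A_1\ \dots\ \mathbf A_R]$, $\mathbf B=[\mathbf B_1\ \dots\ \mathbf B_R]$, and $\mathbf D_k=\operatorname{blockdiag}(\mathbf D_{1,k},\dots,\mathbf D_{R,k})$. Its $r$th *term* has slices $\mathbf A_r\mathbf D_{r,k}\mathbf B_r^{\mathrm T}$, and its $r$th *core* has slices $\mathbf D_{r,k}$.

The decomposition is *unique* if every other representation of $\mathcal T$ in the form (1.1) has the same terms up to order. No rank condition is placed on the other representation. A property is *generic* if it holds for Lebesgue almost all factors and cores.

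The system

$$\mathbf X\mathbf D_k=\mathbf D_k\mathbf Y,\qquad \mathbf X\in\mathbb F^{M\times M},\quad \mathbf Y\in\mathbb F^{N\times N},\tag{1.2}$$

always has the $R$-dimensional space of solutions

$$\mathbf X_{\mathbf c}=\operatorname{blockdiag}(c_1\mathbf I_{M_1},\dots,c_R\mathbf I_{M_R}),\quad \mathbf Y_{\mathbf c}=\operatorname{blockdiag}(c_1\mathbf I_{N_1},\dots,c_R\mathbf I_{N_R}),\quad \mathbf c\in\mathbb F^R.\tag{1.3}$$

### 1.2. Previous results

The closest earlier arguments are the following.

1. *The original proof.* In [7], uniqueness is obtained from a five-part compression lemma and a seven-part lemma on Kronecker-structured matrices, by showing that a competing decomposition inherits the hypotheses of the theorem. The generic result uses two further lemmas, with three and four cases. The constrained result has its own example.

2. *Uniqueness from eigenspaces.* Reading direct summands from an algebra of endomorphisms is a classical idea of Krull–Schmidt theory; see [6, 8] for related uses in decomposition problems. For square blocks under congruence, Cai and Liu label the blocks with the eigenvalues $1,\dots,R$ and compare two eigenvalue decompositions of one matrix [3, Lemma 2.3 and Theorem 2.5]. Section 3 adapts their idea directly to rectangular blocks and factors.

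3. *Cores with only scalar solutions.* The main difficulty in the generic result is to find, for $R=1$, a core for which (1.2) has only the solutions (1.3). Such cores are called *bricks* of the Kronecker quiver. Their existence, in a somewhat larger range than is needed here, follows from the theory of Kac [9] or the dimension counts of Brambilla [2]. Chen [4, Theorem 3.6] lists explicit bricks, using four cases for the range of our Lemma 4.1. Ringel [10] has a uniform construction by covering theory, which establishes the weaker property of indecomposability.

The new ingredient here is the proof of Lemma 4.1, which needs no cases, geometry, or representation theory. It starts from the square example of [7]: the identity, a diagonal matrix, and a matrix without zero entries. It then appends rows subject to one linear relation among the slices. Passing to such relations is also the idea behind reflection functors [1].

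## 2. Uniqueness results and algorithm

**Theorem 2.1** ([7, Theorem 2.1]). *Let $\mathcal T$ be given by (1.1), and suppose that*

1. *$\mathbf A$ and $\mathbf B$ have linearly independent columns;*
2. *the solution space of (1.2) has dimension $R$.*

*Then the decomposition is unique, and a coupled simultaneous eigenvalue decomposition (CS-EVD) computes it.*

Assumption 2 says that (1.3) lists all solutions. In [7] it is written $\dim\operatorname{Null}(\mathbf M_{\mathcal D})=R$, where $\mathbf M_{\mathcal D}$ is the coefficient matrix of (1.2). The computation is the following procedure from [7]. Its only input is $\mathcal T$.

> **Algorithm 2.1.**
>
> 1. Let the columns of $\mathbf F$ and $\mathbf G$ be orthonormal bases of $\operatorname{col}\mathbf T_{(1)}$ and $\operatorname{col}\mathbf T_{(2)}$. Replace $\mathbf T_k$ by $\mathbf F^{\mathrm H}\mathbf T_k\mathbf G^*$.
> 2. Find a basis $(\mathbf U_1,\mathbf V_1),\dots,(\mathbf U_R,\mathbf V_R)$ of the solutions of $\mathbf U\mathbf T_k=\mathbf T_k\mathbf V$.
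> 3. (CS-EVD) Form a generic linear combination $(\mathbf U,\mathbf V)$ of these pairs. For each distinct eigenvalue $c_r$ of $\mathbf U$, take bases $\hat{\mathbf A}_r$ of $\operatorname{Null}(\mathbf U-c_r\mathbf I)$ and $\hat{\mathbf B}_r$ of $\operatorname{Null}(\mathbf V^{\mathrm T}-c_r\mathbf I)$.
> 4. Return the factors $\mathbf F\hat{\mathbf A}_r$ and $\mathbf G\hat{\mathbf B}_r$, with the diagonal blocks of $\hat{\mathbf A}^{-1}\mathbf T_k\hat{\mathbf B}^{-\mathrm T}$ as core slices.

**Theorem 2.2** ([7, Theorem 2.3]). *If*

$$I\ge M,\qquad J\ge N,\qquad K\ge\max\left(\max_r\left\lceil\frac{M_r}{N_r}\right\rceil+\max_r\left\lceil\frac{N_r}{M_r}\right\rceil,\ 3\right),\tag{2.1}$$

*then a generic decomposition (1.1) is unique and computable by CS-EVD.*

**Theorem 2.3** ([7, Theorem 2.8]). *Let $M_r=N_r$ for all $r$, $I=J\ge N$, and $K\ge3$. Impose either $\mathbf B=\mathbf A$, with arbitrary or symmetric $\mathbf D_k$, or $\mathbf B=\mathbf A^*$, with arbitrary or Hermitian $\mathbf D_k$. In each of these four models, a generic decomposition is unique and computable by an uncoupled simultaneous EVD.*

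In Theorem 2.3, genericity refers to the free parameters of the constrained model. Section 3 treats Theorem 2.1, and section 4 treats the other two.

## 3. Proof of Theorem 2.1

Both uniqueness and computation follow from one lemma.

**Lemma 3.1.** *Under the assumptions of Theorem 2.1:*

1. *$\operatorname{col}\mathbf T_{(1)}=\operatorname{col}\mathbf A$ and $\operatorname{col}\mathbf T_{(2)}=\operatorname{col}\mathbf B$;*
2. *if $\mathbf U\mathbf T_k=\mathbf T_k\mathbf V$, then $\mathbf U\mathbf A=\mathbf A\mathbf X_{\mathbf c}$ and $\mathbf B^{\mathrm T}\mathbf V=\mathbf Y_{\mathbf c}\mathbf B^{\mathrm T}$ for some $\mathbf c\in\mathbb F^R$.*

*Proof.* 1. If $\mathbf X[\mathbf D_1\ \dots\ \mathbf D_K]=\mathbf O$, then $(\mathbf X,\mathbf O)$ solves (1.2), so $\mathbf X=\mathbf O$ by (1.3). Hence the last two factors in

$$\mathbf T_{(1)}=\mathbf A\,[\mathbf D_1\ \dots\ \mathbf D_K]\operatorname{blockdiag}(\mathbf B^{\mathrm T},\dots,\mathbf B^{\mathrm T})$$

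have full row rank. This gives the first equality, and transposing the slices gives the second.

2. The equations show that $\mathbf U$ maps $\operatorname{col}\mathbf T_{(1)}=\operatorname{col}\mathbf A$ into itself, so $\mathbf U\mathbf A=\mathbf A\mathbf X$ for some $\mathbf X$. Likewise $\mathbf B^{\mathrm T}\mathbf V=\mathbf Y\mathbf B^{\mathrm T}$ for some $\mathbf Y$. Then $\mathbf A\mathbf X\mathbf D_k\mathbf B^{\mathrm T}=\mathbf A\mathbf D_k\mathbf Y\mathbf B^{\mathrm T}$. Cancelling $\mathbf A$ and $\mathbf B^{\mathrm T}$ gives (1.2), so $(\mathbf X,\mathbf Y)$ has the form (1.3). ∎

*Proof of Theorem 2.1.* *Uniqueness.* Mark a second decomposition with tildes. We have $\operatorname{col}\mathbf A=\operatorname{col}\mathbf T_{(1)}\subseteq\operatorname{col}\tilde{\mathbf A}$, and $\tilde{\mathbf A}$ has only $M$ columns. These columns are therefore a basis of $\operatorname{col}\mathbf A$. Likewise the columns of $\tilde{\mathbf B}$ are independent. So there are matrices $\mathbf U,\mathbf V$ with

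$$\mathbf U\tilde{\mathbf A}_r=r\tilde{\mathbf A}_r,\qquad \tilde{\mathbf B}_r^{\mathrm T}\mathbf V=r\tilde{\mathbf B}_r^{\mathrm T},\qquad r=1,\dots,R.$$

The second decomposition gives $\mathbf U\mathbf T_k=\mathbf T_k\mathbf V$, whence $\mathbf U\mathbf A_r=c_r\mathbf A_r$ by Lemma 3.1. The spectrum of $\mathbf U$ on $\operatorname{col}\mathbf A$ is thus both $\{1,\dots,R\}$ and $\{c_1,\dots,c_R\}$. Renumber the original terms so that $c_r=r$. In

$$\sum_{r=1}^R\left(\mathbf A_r\mathbf D_{r,k}\mathbf B_r^{\mathrm T}-\tilde{\mathbf A}_r\tilde{\mathbf D}_{r,k}\tilde{\mathbf B}_r^{\mathrm T}\right)=\mathbf O,$$

the columns of the $r$th summand lie in the eigenspace of $\mathbf U$ for the eigenvalue $r$. Eigenspaces are independent, so every summand vanishes.

*Computation.* By Lemma 3.1, step 1 replaces $\mathbf A,\mathbf B$ by the square nonsingular matrices $\mathbf F^{\mathrm H}\mathbf A,\mathbf G^{\mathrm H}\mathbf B$, and step 4 undoes this replacement. We may therefore take $\mathbf A,\mathbf B$ to be nonsingular. By the lemma and direct substitution, the solutions in step 2 are exactly the pairs with

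$$\mathbf U=\mathbf A\mathbf X_{\mathbf c}\mathbf A^{-1},\qquad \mathbf V^{\mathrm T}=\mathbf B\mathbf Y_{\mathbf c}\mathbf B^{-1},\qquad \mathbf c\in\mathbb F^R.$$

Written for the $R$ basis pairs, these equations are the CS-EVD.

A generic combination has distinct $c_r$, so its eigenspaces are $\operatorname{col}\mathbf A_r$ and $\operatorname{col}\mathbf B_r$, matched by their common eigenvalue. Step 3 thus yields $M_r$, $N_r$, and matrices $\hat{\mathbf A}_r=\mathbf A_r\mathbf P_r$, $\hat{\mathbf B}_r=\mathbf B_r\mathbf Q_r$ with $\mathbf P_r,\mathbf Q_r$ nonsingular. Step 4 yields the core slices $\mathbf P_r^{-1}\mathbf D_{r,k}\mathbf Q_r^{-\mathrm T}$, and hence the original terms. ∎

## 4. Proofs of Theorem 2.2 and Theorem 2.3

We first construct a core with only scalar solutions.

**Lemma 4.1.** *Let $K\ge3$ and $1\le n\le m\le(K-1)n$. There are real $m\times n$ matrices $\mathbf E_1,\dots,\mathbf E_K$, symmetric if $m=n$, such that every solution of $\mathbf X\mathbf E_k=\mathbf E_k\mathbf Y$ over $\mathbb F$ has the form $(c\mathbf I_m,c\mathbf I_n)$.*

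*Proof.* Let $\boldsymbol\Delta=\operatorname{diag}(1,\dots,n)$, and let $\mathbf C$ be the $n\times n$ matrix of ones. The $n\times(K-1)n$ matrix $[\mathbf I_n\ \mathbf C\ \mathbf O\ \dots\ \mathbf O]$ has independent rows. Since $m\le(K-1)n$, we can append $m-n$ real rows to obtain a matrix $[\mathbf E_1\ \dots\ \mathbf E_{K-1}]$ of full row rank. Define

$$\mathbf E_K=\mathbf E_1(\boldsymbol\Delta+\mathbf C^2)-\mathbf E_2\mathbf C.\tag{4.1}$$

The first $n$ rows of $\mathbf E_K$ form $\boldsymbol\Delta$. In particular, all slices are symmetric if $m=n$.

Let $\mathbf X\mathbf E_k=\mathbf E_k\mathbf Y$. Multiplying (4.1) on the left by $\mathbf X$ gives

$$\mathbf E_K\mathbf Y=\mathbf E_1\mathbf Y(\boldsymbol\Delta+\mathbf C^2)-\mathbf E_2\mathbf Y\mathbf C.$$

The first $n$ rows say that $\boldsymbol\Delta\mathbf Y-\mathbf Y\boldsymbol\Delta=\mathbf Y\mathbf C^2-\mathbf C\mathbf Y\mathbf C$. If $s_a$ is the sum of row $a$ of $\mathbf Y$, entry $(a,b)$ of this identity reads

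$$(a-b)\,y_{ab}=ns_a-(s_1+\dots+s_n).\tag{4.2}$$

The right side does not depend on $b$, and taking $b=a$ shows that it is zero. So $\mathbf Y$ is diagonal with equal row sums, that is, $\mathbf Y=c\mathbf I_n$. Then $(\mathbf X-c\mathbf I_m)[\mathbf E_1\ \dots\ \mathbf E_{K-1}]=\mathbf O$, so $\mathbf X=c\mathbf I_m$. ∎

*Proof of Theorem 2.2.* Assumption 1 of Theorem 2.1 holds generically because $I\ge M$ and $J\ge N$. For Assumption 2 we split (1.2), as in [7], into the $R^2$ systems

$$\mathbf X_{ij}\mathbf D_{j,k}=\mathbf D_{i,k}\mathbf Y_{ij},\qquad \mathbf X_{ij}\in\mathbb F^{M_i\times M_j},\quad\mathbf Y_{ij}\in\mathbb F^{N_i\times N_j}.\tag{4.3}$$

We must show that, generically, the solution space has dimension $1$ for $i=j$ and $0$ for $i\ne j$. It can never be smaller. One example for each pair $(i,j)$ therefore suffices: a largest nonzero minor of its coefficient matrix is a polynomial in the core entries, and so is nonzero almost everywhere.

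For $i=j$, transposing (4.3) if necessary, assume $M_i\ge N_i$. By (2.1), $K\ge3$ and $M_i\le(K-1)N_i$. Lemma 4.1 supplies the example.

For $i\ne j$, we use the last of the four constructions in [7, Lemma 5.2], which in fact works for all sizes. Put $p=\lceil M_j/N_j\rceil$. Then $pN_j\ge M_j$, and $(K-p)M_i\ge N_i$ by (2.1). We can thus choose

$$[\mathbf D_{j,1}\ \dots\ \mathbf D_{j,p}]\qquad\text{and}\qquad[\mathbf D_{i,p+1}^{\mathrm T}\ \dots\ \mathbf D_{i,K}^{\mathrm T}]$$

of full row rank, and set the other slices to zero. The first $p$ equations in (4.3) force $\mathbf X_{ij}=\mathbf O$, and the rest force $\mathbf Y_{ij}=\mathbf O$.

Both assumptions hold generically, and Theorem 2.1 applies. ∎

*Proof of Theorem 2.3.* A generic $\mathbf A$ has full column rank, and then so does $\mathbf B$. The examples in the preceding proof can be taken real and symmetric. For $i=j$ this is part of Lemma 4.1. For $i\ne j$, take $\mathbf D_{j,1}=\mathbf I$, $\mathbf D_{i,2}=\mathbf I$, and all other slices zero.

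These examples belong to all four models, so the same minors are nonzero polynomials in the real coordinates of each model. Theorem 2.1 therefore applies generically, and gives uniqueness even among unconstrained decompositions.

In Algorithm 2.1, take $\mathbf G=\mathbf F$ and $\hat{\mathbf B}_r=\hat{\mathbf A}_r$ when $\mathbf B=\mathbf A$, and take their conjugates when $\mathbf B=\mathbf A^*$. The output then satisfies the constraints, and only the matrices $\mathbf U_r$ have to be diagonalized. ∎

## 5. Conclusion

We have proved the three theorems of [7] at full strength. The uniqueness argument works on the given tensor, without compression or Kronecker products, and never examines the system (1.2) for the competing decomposition. The seven cases of the original generic proof and the separate constrained example are replaced by one example for diagonal blocks and one for off-diagonal blocks. The key step is the relation (4.1), which eliminates $\mathbf X$ and reduces every block shape to the identity (4.2).
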